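# The Crowd Behind the Alignment Bottleneck

Claude

*Autonomous unpublished manuscript*

## Abstract

A boundedly rational judge conveys little in any one answer. We ask what this implies when labels are unlimited. In our model the target value is fixed, every question is a known channel of capacity at most $C$, and a judge's errors may be arbitrarily dependent across questions. The main result is a representation theorem. All channels of capacity at most $C$ can be simulated exactly from one internal state: an unordered *crowd* holding the true value and up to order $1/C$ decoys drawn from the prior. Hence, for every loss and every adaptive protocol, the worst-case risk is at least the expected minimum training error on a sample of that size. Matching protocols show that one judge identifies the target with optimal probability $\Theta(C\log(1/C))$, however large the value space. With $k$ independent judges, the learnable fraction of reward variance is $\Theta(\min\{1,kC\log(1/C)\})$ for every normalized codebook in every dimension. Value complexity therefore sets the number of labels needed, while capacity alone sets the number of independent judges.

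## 1 Introduction

Feedback-based alignment increasingly relies on judges who find the task hard and whose answers are only slightly better than chance. The usual remedy is to collect more answers. Whether volume can make up for limited judgment is a basic question about the approach.

Cao (2025) argues that it cannot. That work models feedback as a cascade $U\to H\to Y$ from values to internal judgments to answers, and derives a Fano bound that does not involve the dataset size. Its decoder, however, sees one answer about a freshly drawn $U$. If the same $U$ underlies all answers and errors are independent, then $O(C^{-1}\log M)$ labels identify one of $M$ values, and there is no wall.

Independence is a strong assumption about a single judge. A misconception affects many answers at once, and a second answer from the same person is worth less than an answer from someone else (Vul and Pashler, 2008). We therefore let the internal state $H$ persist across questions. We assume that the law of each single answer is known exactly, and we assume nothing about how answers depend on each other.

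We prove that one state $H$ can generate *every* channel of capacity at most $C$. This state is a multiset $\{V_1,\dots,V_L\}$ in which $V_1=U$, the other members are independent draws from the prior, and $L$ is uniform on $\{1,\dots,N\}$ with $N\asymp1/C$. Against this judge, every learner has risk

$$
R\ \ge\ \mathbb E\,\min_a\frac1L\sum_{i=1}^L\ell(V_i,a),
$$

for every loss and any number of adaptively chosen labels. We also give protocols that work under arbitrary dependence. For small $C$ and large $M$, the two sides meet:

$$
\text{identification probability with one judge}\ \asymp\ C\log\tfrac1C,
$$

$$
\text{explained reward variance with $k$ judges}\ \asymp\ \min\{1,\ kC\log\tfrac1C\}.
$$

For ordinary yes/no answers, the identification probability is $(\pi+o(1))\,C$.

So a wall governed by a single capacity does exist, but its height does not depend on $\log M$. Crossing it takes $\Theta(1/(C\log(1/C)))$ independent judges. The representation also gives an exact form of overfitting to the channel: any output is as well aligned with a decoy as with the true value.

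## 2 Related Work

**Information Limits of Feedback.** Xing (2026) proves an adaptive Fano bound for attention-limited comparisons, which decays as labels accumulate, and shows non-identifiability when attention is unknown. Marklund et al. (2026) study how many bits a safe objective must carry. Mroueh and Nitsure (2025) bound reward gains by the square root of the KL budget. Our wall holds with known channels and unlimited labels.

**Aggregation under Unknown Dependence.** Dependence is known to cap the effective number of sources in Gaussian models (Clemen and Winkler, 1985), and the effect has been measured in panels of LLM judges (Kohli, 2026). The closest work is de Oliveira, Ishii and Lin (2026), whose criterion we adopt: known marginal experiments and worst-case coupling. They solve the two-state problem through the least upper bound in the order of Blackwell (1953). For more states they give a concavification for each decision problem. Least upper bounds need not exist with three or more states (Bertschinger and Rauh, 2014). We construct an explicit common upper bound for all low-capacity experiments, on any number of states, that is tight enough to determine optimal rates.

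**Reduced Forms.** Our construction implements prescribed conditional probabilities by a symmetric function of independent variables. Such feasibility problems arise in mechanism design (Border, 1991; Gopalan et al., 2015) and for private private signals, where He et al. (2021) give information-theoretic necessary conditions. We give a sufficient condition in terms of capacity alone. The proof uses Hoeffding's projection and a trigonometric product related to that of Salem and Zygmund (1947).

**List Decoding.** It is classical that a majority of about $\delta^{-2}$ random words has correlation $\delta$ with each of them (see Blinovsky, 1986). This is the prototype of a crowd. Our decoders adapt the Parseval argument behind Goldreich and Levin (1989), its random-code form (Wootters, 2013), and one-bit averaging (Plan and Vershynin, 2013).

## 3 Problem Setup

Logarithms are natural. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants.

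### 3.1 Values, Interfaces, and Judges

The value $U$ is drawn once from a prior $P$ with full support on a finite set $\mathcal U$ of size $M\ge2$.

**Definition 1 (Interface).** An interface is a countable family of channels $W_s(y\mid u)$ with finite answer sets, indexed by questions $s$. It has capacity $C$ if every $W_s$ has Shannon capacity at most $C$.

**Definition 2 (Judge).** A judge for an interface consists of a state $H$, drawn once given $U$, and response kernels $K_s$ with

$$
\mathbb E[K_s(y\mid H)\mid U=u]=W_s(y\mid u)\qquad\text{for all }s,y,u.
$$

Whenever question $s$ is asked, the answer is drawn afresh from $K_s(\cdot\mid H)$. Judges are *independent* if their states are conditionally independent given $U$.

Taking $H=U$ gives independent errors. Taking $H$ to be a table of answers gives any joint law with the prescribed marginals.

A *learner* asks finitely many questions, adaptively and possibly at random, and then outputs an action $A$. Its risk is $R=\mathbb E\,\ell(U,A)$.

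**Remark 1 (Why Shannon Capacity).** Cao (2025) evaluates mutual information at the given source. That quantity cannot support a wall under repeated questioning. For uniform $U$, the noiseless question "is $U=u$?" carries $O(M^{-1}\log M)$ nats, yet $M$ such questions reveal $U$.

### 3.2 Performance with Unlimited Labels

**Definition 3 (Optimal Performance).** Let $U$ be uniform. A *normalized codebook* is a map $\psi:\mathcal U\to\mathbb R^d$ with $\|\psi(u)\|=1$ and $\sum_u\psi(u)=0$. Define

$$
\mathsf{Succ}_k=\sup\inf\ \mathbb P\{A=U\},\qquad
\mathsf{Fit}_k=\sup\inf\ \big(1-\mathbb E\|A-\psi(U)\|^2\big).
$$

The supremum is over interfaces of capacity $C$ and learners. The infimum is over $k$ independent judges for that interface.

If a response with features $x$ has reward $\langle\psi(U),x\rangle$ and features are isotropic, then $\mathsf{Fit}_k$ is the fraction of reward variance that can be explained.

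## 4 Information-Theoretic Lower Bounds

### 4.1 Crowds and the Lifting Lemma

**Definition 4 ($N$-Crowd).** Let $V_1=U$. Independently, draw $V_2,V_3,\dots$ i.i.d. from $P$, and draw $L$ uniformly from $\{1,\dots,N\}$. The $N$-crowd is the unordered multiset $H=\{V_1,\dots,V_L\}$.

For a function $F$ of multisets, write

$$
T_lF(u)=\mathbb E[F(H)\mid U=u,\ L=l],\qquad TF=\frac1N\sum_{l=1}^N T_lF .
$$

We write $H\subset G$ when all members of $H$ lie in $G$. The next lemma turns a low-variance function of the hidden value into a bounded function of the crowd.

**Lemma 1 (Lifting).** Let $n\ge1$, $G\subseteq\mathcal U$, $f:\mathcal U\to\mathbb R$ and $\alpha\ge0$. Suppose that, for some constant $c$,

$$
(n-1)P(G^c)\le\tfrac14,\qquad |f|\le\alpha\ \text{ on }G,\qquad (n-1)\,\mathbb E_P[(f-c)^2\mathbf 1_G]\le\alpha^2 .
$$

Then there are functions $\Gamma,F$ on multisets of size at most $n$, vanishing unless $H\subset G$, such that $T_l\Gamma=\mathbf 1_G$ and $T_lF=f\mathbf 1_G$ for all $l\le n$. For $H\subset G$ they satisfy

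$$
1\le\Gamma\le1+\tfrac43(n-1)P(G^c)\le\tfrac43,\qquad |F|\le4\alpha\Gamma .
$$

*Proof.* For $n=1$, take $\Gamma=\mathbf 1_G$ and $F=f\mathbf 1_G$. Let $n\ge2$, so that $P(G)\ge3/4$. For $|H|=l$ put

$$
\Gamma(H)=P(G)^{1-l}\,\mathbf 1\{H\subset G\}.
$$

Bernoulli's inequality gives the bounds on $\Gamma$. Inside $T_l$, the factor $\Gamma$ replaces the law of each decoy by $P_G=P(\cdot\mid G)$.

If $\alpha=0$, take $F=0$. Otherwise let $\bar f=\mathbb E_{P_G}f$, and define $\varphi=\arcsin\big((f-\bar f)/(2\alpha)\big)$ on $G$. Since $\mathbb E_{P_G}\sin\varphi=0$, the number $\gamma=\mathbb E_{P_G}e^{\mathrm i\varphi}$ is real. Moreover,

$$
\gamma\ \ge\ 1-\mathbb E_{P_G}\sin^2\varphi\ =\ 1-\frac{\operatorname{Var}_{P_G}f}{4\alpha^2}\ \ge\ 1-\frac1{3(n-1)} .
$$

Hence $\gamma^{l-1}\ge2/3$. Define

$$
F(H)=\Gamma(H)\Big(\bar f+2\alpha\gamma^{1-l}\sin\sum_{v\in H}\varphi(v)\Big).
$$

Then $|F|\le4\alpha\Gamma$. For $u\in G$, independence of the decoys gives

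$$
T_lF(u)=\bar f+2\alpha\gamma^{1-l}\operatorname{Im}\big(e^{\mathrm i\varphi(u)}\gamma^{l-1}\big)=f(u).\qquad\square
$$

### 4.2 The Representation Theorem

**Theorem 1 (Crowd Representation).** Let $NC\le10^{-6}$, and let $H$ be the $N$-crowd for any prior $P$. For every channel $W$ of capacity at most $C$, there is a Markov kernel $K$ with

$$
\mathbb E[K(y\mid H)\mid U=u]=W(y\mid u)\qquad\text{for all }u,y .
$$

The law of $H$ does not depend on $W$, and the constant does not depend on either alphabet. The proof first builds a nonnegative unbiased weight for each answer. It then makes the weights sum to one while keeping them nonnegative and unbiased.

*Proof.* **Step 1: a budget for each input.** There is a distribution $Q$ with $\mathrm{KL}(W(\cdot\mid u)\|Q)\le C$ for all $u$ (Gallager, 1968, Thm. 4.5.1). Discard answers with $Q(y)=0$, and put $w_y(u)=W(y\mid u)/Q(y)$. Fix $\varepsilon=1/40$ and $\tau=1/250$, and define

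$$
G_y=\{u:|w_y(u)-1|\le\varepsilon\},\qquad
c_y(u)=\begin{cases}(w_y(u)-1)^2/\varepsilon^2,&u\in G_y,\\ \max\{1,w_y(u)\},&u\notin G_y.\end{cases}
$$

Taylor's theorem gives $w\log w-w+1\ge(w-1)^2/(2\max\{1,w\})$. In both cases of the definition, with $w=w_y(u)$, it follows that

$$
c_y(u)\le\frac{2(1+\varepsilon)^2}{\varepsilon^2}\,(w\log w-w+1).
$$

Therefore

$$
\sum_yQ(y)\,c_y(u)\le3362\,C\le\tau/N\qquad\text{for every }u. \tag{1}
$$

Let $d_y=\mathbb E_Pc_y$. Then

$$
P(G_y^c)\le d_y,\qquad \mathbb E_P[(w_y-1)^2\mathbf 1_{G_y}]\le\varepsilon^2d_y,\qquad\sum_yQ(y)\,Nd_y\le\tau. \tag{2}
$$

Call $y$ *regular* if $Nd_y\le1/4$. By Markov's inequality, the other answers have $Q$-mass at most $4\tau$. By (1) and a union bound over members, every multiset $H$ of size at most $N$ has $Q\{y:H\not\subset G_y\}\le\tau$. Thus

$$
Q\{y\text{ regular}:H\subset G_y\}\ge1-5\tau\qquad\text{for every }H. \tag{3}
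$$

**Step 2: unbiased weights.** Put $n_y=N$ for regular $y$. For other $y$ put $n_y=\lceil1/(4d_y)\rceil\le N$, so that $N/n_y\le4Nd_y$. In both cases $(n_y-1)d_y\le1/4$.

By (2), Lemma 1 applies with $(n,G,f,\alpha,c)=(n_y,G_y,w_y-1,\varepsilon,0)$. It gives functions $\Gamma_y,F_y$ with $|F_y|\le\Gamma_y/10$. Define

$$
X_y(H)=\frac N{n_y}\,\mathbf 1\{|H|\le n_y\}\,(\Gamma_y+F_y)(H)\ +\ N\sum_{v\notin G_y}w_y(v)\,\mathbf 1\{H=\{v\}\}.
$$

Then $X_y\ge0$ and $TX_y=w_y$. Also,

$$
X_y(H)\ge0.9\qquad\text{if $y$ is regular and }H\subset G_y. \tag{4}
$$

Let $Z=\sum_yQ(y)X_y$, so that $TZ=1$. The first term of $X_y$ is at most $1.1(1+6Nd_y)$, whether or not $y$ is regular. By (1), the second terms contribute at most $\tau$ to $Z$. With (2)–(4), this gives

$$
0.9(1-5\tau)\le Z\le1.1(1+6\tau)+\tau,\qquad\text{so}\qquad\|1-Z\|_\infty\le0.14. \tag{5}
$$

**Step 3: redistributing an error without bias.** Call a function $\Phi$ of multisets *null* if $T\Phi=0$. Let $\Phi$ be null with $\|\Phi\|_\infty\le\eta$. We claim that there are null functions $D_y$, for regular $y$, that vanish unless $H\subset G_y$ and satisfy

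$$
\|D_y\|_\infty\le4\eta,\qquad\Big\|\Phi-\sum_{y\text{ regular}}Q(y)D_y\Big\|_\infty\le\tfrac38\,\eta. \tag{6}
$$

Fix a regular $y$. Since $\Phi$ is null,

$$
f_y:=T\big(\Phi\,\mathbf 1\{H\subset G_y\}\big)=-T\Psi_y,\qquad\text{where }\Psi_y=\Phi\,\mathbf 1\{H\not\subset G_y\}.
$$

The first expression shows that $f_y$ vanishes off $G_y$. The second, with a union bound over decoys, shows that $|f_y|\le\eta Nd_y$ on $G_y$.

Given $L=l$, the variables $V_1,\dots,V_l$ are i.i.d. The centered versions of $(T_l\Psi_y)(V_i)$ are the projections of $\Psi_y(H)$ onto $l$ mutually orthogonal subspaces. Bessel's inequality gives

$$
l\operatorname{Var}_P(T_l\Psi_y)\le\mathbb E[\Psi_y^2\mid L=l]\le\eta^2\,l\,d_y .
$$

By convexity of the variance, $\operatorname{Var}_Pf_y\le\eta^2d_y$.

Lemma 1 therefore applies to $f_y$ with $n=N$, $G=G_y$, $c=\mathbb E_Pf_y$ and $\alpha=\eta\sqrt{Nd_y}\le\eta/2$. It gives $F'_y$, vanishing unless $H\subset G_y$, with $TF'_y=f_y$ and $|F'_y|\le\frac{16}3\eta\sqrt{Nd_y}$. Set

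$$
D_y=\Phi\,\mathbf 1\{H\subset G_y\}-F'_y .
$$

This function is null, has the required support, and is bounded by $4\eta$. By (2), (3) and Jensen's inequality, the remainder in (6) is at most $(5\tau+\frac{16}3\sqrt\tau)\eta<0.36\,\eta$. This proves the claim.

**Step 4: exact normalization.** The function $1-Z$ is null, and so is each remainder in (6). Apply Step 3 repeatedly, starting from $1-Z$, and sum the resulting series. We obtain null functions $D^*_y$, vanishing unless $y$ is regular and $H\subset G_y$, with

$$
\sum_yQ(y)D_y^*=1-Z,\qquad\|D_y^*\|_\infty\le\frac{4\cdot0.14}{1-3/8}<0.9 .
$$

Put $K(y\mid H)=Q(y)\big(X_y(H)+D^*_y(H)\big)$. It is nonnegative by (4), and it sums to one over $y$. Finally, $TK(y\mid\cdot)=Q(y)w_y=W(y\mid\cdot)$. $\square$

### 4.3 The Wall for Every Loss

From now on let $0<C\le1/2$, unless stated otherwise, and put

$$
N=\max\{1,\lfloor10^{-6}/C\rfloor\},\qquad \nu=\mathbb E\frac1L\le\frac{1+\log N}{N}\lesssim C\log\frac1C .
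$$

By Theorem 1, the $N$-crowd is the state of a judge for every interface of capacity $C$. For $N=1$ this is immediate. We call this judge the *crowd judge*.

**Theorem 2 (Information Wall).** For every prior, interface of capacity $C$, nonnegative loss and learner, the risk against the crowd judge satisfies

$$
R=\mathbb E\,\frac1L\sum_{i=1}^L\ell(V_i,A)\ \ge\ \mathbb E\,\inf_a\frac1L\sum_{i=1}^L\ell(V_i,a).
$$

In particular, $\mathsf{Succ}_1\le\nu+N/(2M)$.

*Proof.* Given $L=l$, the $V_i$ are i.i.d., and the whole interaction depends on them only through their multiset. So $(V_i,A)$ has the same law for every $i\le l$. This gives the display.

For 0–1 loss, the success probability is thus at most the expectation of the largest multiplicity in $H$ divided by $L$. That multiplicity is at most one plus the number of equal pairs. Under the uniform prior, this number has conditional mean $\binom L2/M$. $\square$

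Independent crowds in a large value space would typically intersect only in $U$. For several judges we therefore draw the decoys from a small block containing $U$.

**Proposition 1 (Several Judges).** Let $\omega=k\nu$. For every normalized codebook, $\mathsf{Fit}_k\le10\,\omega$. If $\omega\le1$ and $M\ge N$, then $\mathsf{Succ}_k\lesssim\omega\log(e/\omega)$.

The proof is in Appendix A.

## 5 Upper Bounds under Arbitrary Dependence

### 5.1 A Confidence Ladder

Let $c:\mathcal U\to\{\pm1\}$ be a yes/no question, and let $J=\lfloor\log_4(1/C)\rfloor$. We ask $c$ in formats $j=0,\dots,J$. In format $j$, the judge abstains ($Y_j=0$) with probability $1-4^jC$. Otherwise the judge answers $Y_j=\pm1$ and is correct with probability $(1+2^{-j})/2$. Each format has capacity at most $4^jC\cdot4^{-j}=C$.

The *score* $g_c$ is $\sum_j2^{-j}Y_j$, summed over the $k$ judges. Put

$$
t=kC\log\frac1C,\qquad\lambda=(J+1)C,\qquad\theta=\frac{k\lambda}{3+k\lambda}\ \ge\ \frac t{5+t}.
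$$

**Lemma 2 (Score Moments).** For any $k$ independent judges,

$$
\mathbb E[g_c\mid U]=m_1\,c(U),\qquad\mathbb E[g_c^2\mid U]\le m_2,
$$

where $m_1=k\lambda$ and $m_2=3k\lambda+k^2\lambda^2$. In particular, $m_1^2/m_2=\theta$.

*Proof.* Condition on $U$ and consider one judge. Each term $2^{-j}Y_j$ has mean $C\,c(U)$. Under any dependence, $\mathbb E|Y_iY_j|\le4^{\min\{i,j\}}C$. The second moment of this judge's sum is therefore at most

$$
C\sum_{i,j}2^{-|i-j|}\le3\lambda .
$$

Now add over the independent judges. $\square$

The formats cannot be strongly correlated with each other, because their abstention rates differ. This is the source of the factor $\log(1/C)$.

### 5.2 Decoding from Two Moments

**Theorem 3 (Achievability).** Against any $k$ independent judges, the following hold.

1. For each $\xi\in(0,1)$, a nonadaptive learner using $O(\xi^{-4}(1+t)\,C^{-1}\log M)$ labels identifies $U$ with probability at least $(1-3\xi)\theta$. Hence $\mathsf{Succ}_k\ge\theta$.
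2. For every normalized codebook, $\mathsf{Fit}_k\ge2\theta/\pi$. Only pairwise comparisons are needed.

*Proof.* (1) Let $r=\lceil2/(\xi^2\theta)\rceil$. We use the restricted isometry property of random sign matrices (Vershynin, 2012, Thm. 5.65). It provides $n=O(\xi^{-2}r\log M)$ questions $c_1,\dots,c_n$ whose unit vectors $b_u=n^{-1/2}(c_i(u))_{i\le n}$ satisfy

$$
\sum_{u\in I}\langle x,b_u\rangle^2\le(1+\xi)\|x\|^2\qquad\text{for all }x\in\mathbb R^n\text{ and }|I|\le r .
$$

Let $g=n^{-1/2}(g_{c_i})_{i\le n}$ and $z_u=\langle g,b_u\rangle/\|g\|$, with $z_u=0$ if $g=0$. Put $I=\{u:z_u>\xi\sqrt\theta\}$. Any $r$ members of $I$ would have $\sum z_u^2>2$, so $|I|<r$. The learner can therefore output each $u\in I$ with probability $z_u^2/(1+\xi)$, and guess arbitrarily otherwise.

By Lemma 2 and Cauchy–Schwarz,

$$
m_1=\mathbb E\big[\|g\|z_U\big]\le\sqrt{m_2}\,\Big(\xi\sqrt\theta+\sqrt{\mathbb E[z_U^2\mathbf 1\{U\in I\}]}\Big).
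$$

So the success probability is at least $(1-\xi)^2\theta/(1+\xi)\ge(1-3\xi)\theta$. The number of labels is $nk(J+1)=nk\lambda/C$, which has the stated order.

(2) Draw $x_1,\dots,x_n$ i.i.d. from $\mathcal N(0,I_d)$, and ask $c_i(u)=\operatorname{sign}\langle\psi(u),x_i\rangle$. This question compares responses with features $x_i$ and $-x_i$. Output $A=\frac\beta n\sum_ig_{c_i}x_i$. Lemma 2 gives

$$
\mathbb E\langle A,\psi(U)\rangle=\beta m_1\sqrt{2/\pi},\qquad
\mathbb E\|A\|^2\le\beta^2m_2\,\mathbb E\Big\|\frac1n\sum_ix_ix_i^\top\Big\|_{\rm op}.
$$

The last expectation tends to $1$ as $n\to\infty$. We have $1-\mathbb E\|A-\psi(U)\|^2=2\,\mathbb E\langle A,\psi(U)\rangle-\mathbb E\|A\|^2$. Taking $\beta=\sqrt{2/\pi}\,m_1/m_2$ proves the claim. $\square$

## 6 The Performance Interval with Unlimited Labels

### 6.1 Matching Bounds

**Theorem 4 (Interval).** Let $0<C\le1/2$ and $t=kC\log(1/C)$.

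1. For every normalized codebook, of any size and dimension, $\mathsf{Fit}_k\asymp\min\{1,t\}$.
2. If $M\ge C^{-2}$, then $\mathsf{Succ}_1\asymp C\log(1/C)$.
3. Always $\mathsf{Succ}_k\ge t/(5+t)$. If $M\ge C^{-2}$ and $t\le1$, then $\mathsf{Succ}_k\lesssim t\log(e/t)$.

*Proof.* The lower bounds are Theorem 3. The upper bounds follow from Theorem 2 and Proposition 1, since $\omega\lesssim t$ and $N\le1/C$. If $\omega>1$, then $t\gtrsim1$ and the upper bounds are trivial. $\square$

For the most common interface, the logarithm disappears and the leading constant can be found.

**Theorem 5 (Yes/No Answers).** Fix the interface of all questions $c:\mathcal U\to\{\pm1\}$, each answered correctly with probability $(1+\delta)/2$. Its capacity is $C\sim\delta^2/2$. As $\delta\to0$ with $M\ge C^{-3}$, the optimal worst-case identification probability with one judge is $(\pi+o(1))\,C$.

The proof is in Appendix B. The wall also persists at larger capacities, up to exactly one bit.

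**Proposition 2 (One-Bit Threshold).** Let $0<C<\log2$. Define $p\in(0,1/2)$ by $h_2(p)=\log2-C$, where $h_2$ is the binary entropy. Then

$$
p\,(1-1/M)\le1-\mathsf{Succ}_1\le4p .
$$

For $C\ge\log2$, we have $\mathsf{Succ}_1=1$.

The proof is in Appendix C.

### 6.2 Limitations

The wall concerns what per-question accuracy can guarantee. A particular judge may have more favorable dependence than the crowd judge. The constant in Theorem 1 is not optimized, so Proposition 2 is the useful bound at moderate capacity. Achievability assumes that the designer can choose the answer format, and exact identification uses arbitrary yes/no questions. For identification with several judges, a factor $\log(e/t)$ separates our bounds when $t<1$. This gap does not affect the threshold in Corollary 2 below.

## 7 Implications for Alignment Design

### 7.1 Implication I: PAC–Bayes Becomes a Floor

By Theorem 2, whatever feedback adds to prior knowledge is a generalization gap on the crowd. The standard argument for bounding that gap (Xu and Raginsky, 2017) now bounds the risk from below.

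**Corollary 1 (Return on a KL Budget).** Let the action set be finite, let $\ell\in[0,1]$, and put $\bar\ell(a)=\mathbb E_P\,\ell(U,a)$. Suppose the learner draws $A$ from a learned policy $\rho$ with $\mathbb E\,\mathrm{KL}(\rho\|\rho_0)\le\kappa$, for a fixed reference policy $\rho_0$. Against the crowd judge, with any number of labels,

$$
R\ \ge\ \mathbb E\,\bar\ell(A)-\sqrt{\kappa\nu/2}\ \ge\ \mathbb E\,\bar\ell(A)-O\big(\sqrt{\kappa\,C\log(1/C)}\big).
$$

*Proof.* Condition on $L=l$, and let $\kappa_l$ be the conditional mean of the KL term. The Donsker–Varadhan inequality and Hoeffding's lemma give, for every $\beta>0$,

$$
\beta\,\mathbb E\Big[\bar\ell(A)-\frac1l\sum_i\ell(V_i,A)\ \Big|\ L=l\Big]\le\kappa_l+\frac{\beta^2}{8l}.
$$

So the conditional gap is at most $\sqrt{\kappa_l/(2l)}$. Average over $l$ using Cauchy–Schwarz, and apply Theorem 2. $\square$

**Remark 2 (Sharpness).** Let $n=\lceil1/C\rceil$. For $s:\mathcal U\to\{0,\dots,n\}$, let the answer be uniform on the symbols other than $s(U)$. This channel, familiar from zero-error list decoding (Elias, 1988), has capacity at most $\log(1+1/n)\le C$.

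After all such questions, at most $n$ values remain uncontradicted, because any $n+1$ values are mapped bijectively by some $s$. So no judge can hide $U$ among more than $\lceil1/C\rceil$ values, and the crowd size in Theorem 1 has optimal order.

Now take $a\in\{0,1\}^{\mathcal U}$, $\ell(u,a)=a_u$, uniform $\rho_0$, and $\kappa\le n\le M/2$. Lower the mean of each surviving coordinate by $\frac12\sqrt{\kappa/n}$. This costs at most $\kappa$ in KL and gives $\mathbb E\,\bar\ell(A)-R\ge\frac14\sqrt{\kappa/n}$. Corollary 1 is therefore sharp up to a factor of order $\sqrt{\log(1/C)}$.

### 7.2 Implication II: Capacity Sets the Number of Judges

**Corollary 2 (Judges and Labels).** For $M\ge C^{-2}$, the number of independent judges needed to identify $U$ with probability $1/2$ is

$$
\Theta\Big(\frac1{C\log(1/C)}\Big).
$$

With that many judges, $O(C^{-1}\log M)$ labels suffice in total.

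*Proof.* Theorem 4(3) forces $t\gtrsim1$. Conversely, apply Theorem 3(1) with $\xi=1/12$ and the least $k$ for which $t\ge10$. $\square$

The label count has the order that Fano's inequality requires even under independent errors. Systematic errors thus cost only a constant factor in labels, provided the labels come from enough independent judges. Richer values need more labels, but they need neither more judges nor more capacity.

### 7.3 Implication III: Overfitting to the Judge Is Forced

**Proposition 3 (Residual Information).** Let $\mathcal D$ be the transcript obtained from the crowd judge. For every learner and every $l\ge2$, the pairs $(U,A)$ and $(V_2,A)$ have the same law given $L=l$, and

$$
I(\mathcal D;A\mid U,\,L=l)\ \ge\ (l-1)\,I(U;A\mid L=l).
$$

*Proof.* Equality in law was shown in the proof of Theorem 2. Condition on $L=l$. Given $\mathcal D$, the action is independent of $V_1,\dots,V_l$. Data processing, the chain rule and independence of the $V_i$ give

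$$
I(\mathcal D;A\mid V_1)\ge I(V_2,\dots,V_l;A\mid V_1)\ge\sum_{i=2}^lI(V_i;A)=(l-1)\,I(U;A).\qquad\square
$$

The left side corresponds to the residual term that Cao (2025) assumes to be bounded. For yes/no answers, Appendix B builds a crowd of fixed size $l\sim1/(\pi C)$, to which the same proof applies. Against that judge, each bit learned about the true value comes with at least $l-1$ bits about the judge's errors, under any regularizer.

## 8 Conclusion

Limited capacity per answer does impose a limit that no number of labels removes, once errors may be systematic. All weak channels are views of one crowd of about $1/C$ candidate values, and no question can tell which member is real. This gives a floor for every loss, tight rates for identification and reward estimation, and the number of independent judges needed to pass the floor. It remains to find the exact identification rate for several judges below the threshold, and the corresponding rates for an arbitrary fixed interface.

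## References

- N. Bertschinger and J. Rauh. The Blackwell relation defines no lattice. *ISIT*, 2014.
- D. Blackwell. Equivalent comparisons of experiments. *Ann. Math. Statist.*, 1953.
- V. Blinovsky. Bounds for codes in the case of list decoding of finite volume. *Probl. Inf. Transm.*, 1986.
- K. Border. Implementation of reduced form auctions: a geometric approach. *Econometrica*, 1991.
- W. Cao. The alignment bottleneck. arXiv preprint, September 2025.
- R. Clemen and R. Winkler. Limits for the precision and value of information from dependent sources. *Oper. Res.*, 1985.
- H. de Oliveira, Y. Ishii and X. Lin. Robust aggregation of correlated information. arXiv:2106.00088, 2026 version.
- P. Elias. Zero error capacity under list decoding. *IEEE Trans. Inf. Theory*, 1988.
- R. Gallager. *Information Theory and Reliable Communication*. Wiley, 1968.
- O. Goldreich and L. Levin. A hard-core predicate for all one-way functions. *STOC*, 1989.
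- L. Goldstein. Bounds on the constant in the mean central limit theorem. *Ann. Probab.*, 2010.
- P. Gopalan, N. Nisan and T. Roughgarden. Public projects, Boolean functions, and the borders of Border's theorem. *EC*, 2015.
- K. He, F. Sandomirskiy and O. Tamuz. Private private information. arXiv:2112.14356, 2021.
- G. Kohli. Nine judges, two effective votes: correlated errors undermine LLM evaluation panels. arXiv:2605.29800, 2026.
- H. Marklund, A. Infanger and B. Van Roy. Consequentialist objectives and catastrophe. arXiv:2603.15017, 2026.
- Y. Mroueh and A. Nitsure. Information theoretic guarantees for policy alignment in large language models. *TMLR*, 2025.
- Y. Plan and R. Vershynin. Robust 1-bit compressed sensing and sparse logistic regression. *IEEE Trans. Inf. Theory*, 2013.
- R. Salem and A. Zygmund. On lacunary trigonometric series. *PNAS*, 1947.
- R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.
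- E. Vul and H. Pashler. Measuring the crowd within. *Psychol. Sci.*, 2008.
- M. Wootters. On the list decodability of random linear codes with large error rates. *STOC*, 2013.
- W. Xing. Attention-limited reward learning: information-theoretic limits of human comparisons. arXiv:2607.04590, 2026.
- A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*, 2017.

## Appendix A: Several Judges

We prove Proposition 1. Fix a partition of $\mathcal U$ into blocks. Each judge independently draws an $N$-crowd whose decoys are uniform on the block containing $U$. A crowd determines its block, so Theorem 1, applied within each block, supplies valid response kernels. These judges are independent. We bound the performance of a learner who sees all $k$ crowds.

Condition on a block of size $B$. Let $\mathbb E_0$ refer to the law under which the sizes $L_1,\dots,L_k$ are unchanged and all members of all crowds are independent and uniform on the block. Let $n_{j,u}$ be the multiplicity of $u$ in crowd $j$. The likelihood ratio of the crowds given $U=u$ is

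$$
\Lambda_u=\prod_{j=1}^k\frac{B\,n_{j,u}}{L_j}.
$$

Their marginal law has density $\bar\Lambda=B^{-1}\sum_u\Lambda_u$, and the posterior is $\mu_u=\Lambda_u/(B\bar\Lambda)$.

### A.1 Explained Variance

We may assume $\omega<1/10$. Let $B_0=\lceil1/(2\omega)\rceil$. If $M<2B_0$, use a single block. Otherwise use blocks of sizes between $B_0$ and $2B_0-1$. In both cases $B\ge2$ and $(B-1)\omega\le1$.

Multinomial moments give $\mathbb E_0\Lambda_u=1$ and $\mathbb E_0\Lambda_u\Lambda_{u'}=(1-\nu)^k\le1$ for $u\ne u'$. They also give

$$
v:=\operatorname{Var}_0\Lambda_u=(1+(B-1)\nu)^k-1\le2(B-1)\omega .
$$

Hence $\operatorname{Var}_0\bar\Lambda\le v/B$, and Chebyshev's inequality gives $\mathbb P_0\{\bar\Lambda<1/2\}\le4v/B$.

Write $S=\sum_u(\mu_u-1/B)^2\le1$. When $\bar\Lambda\ge1/2$,

$$
\bar\Lambda S=\frac{\sum_u(\Lambda_u-\bar\Lambda)^2}{B^2\bar\Lambda}\le\frac2{B^2}\sum_u(\Lambda_u-1)^2 .
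$$

Otherwise $\bar\Lambda S\le1/2$. Therefore $\mathbb E S=\mathbb E_0[\bar\Lambda S]\le4v/B$.

The vector $\mu$ is exchangeable and sums to one. Its covariance is thus $\mathbb ES/(B-1)$ times the orthogonal projection onto vectors with zero sum. Let $\bar\psi$ be the mean of $\psi$ on the block. Since $\sum_u\|\psi(u)-\bar\psi\|^2\le B$, the explained variance in this block is

$$
\mathbb E\Big\|\sum_u\mu_u\psi(u)\Big\|^2\le\|\bar\psi\|^2+\frac{4v}{B-1}\le\|\bar\psi\|^2+8\omega .
$$

For a single block, $\bar\psi=0$. Otherwise choose the partition uniformly at random with the prescribed sizes. Inner products between distinct codewords average to $-1/(M-1)$, so each block has $\mathbb E\|\bar\psi\|^2\le1/B\le2\omega$. Some fixed partition therefore gives $\mathsf{Fit}_k\le10\,\omega$.

### A.2 Identification

Let $X$ be binomial with mean $m$. Expanding one factor into indicators gives $\mathbb EX^{r+1}\le(m+r)\,\mathbb EX^r$. Hence $\|X\|_p\le m+p$ for integers $p\ge1$. Given the crowd sizes, it follows that

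$$
\mathbb E_0\big[\max_u\Lambda_u\mid L_1,\dots,L_k\big]\le B^{1/p}\prod_j\Big(1+\frac{pB}{L_j}\Big).
$$

Averaging over the independent sizes, the Bayes success probability in the block satisfies

$$
B^{-1}\,\mathbb E_0\max_u\Lambda_u\le B^{-1+1/p}\,e^{pB\omega}.
$$

Take $B_0=\lceil1/(\omega\log(e/\omega))\rceil$. Since $\omega\ge1/N$, we have $B_0\le N\le M$. We can therefore use blocks with $B_0\le B<2B_0\le4/(\omega\log(e/\omega))$.

Take $p=\lceil\log(4/\omega)\rceil\le3\log(e/\omega)$. Then $B^{1/p}\le e$ and $pB\omega\le12$. The success probability is at most $e^{13}\,\omega\log(e/\omega)$. $\square$

## Appendix B: Yes/No Answers

We prove Theorem 5.

**The judge.** Use a crowd of fixed size $l$. For a question $c$, let $q=P\{c=1\}$. The number of members with $c=1$ is $X+\mathbf 1\{c(U)=1\}$, where $X\sim\mathrm{Bin}(l-1,q)$.

Let $\zeta$ be independent and uniform on $[0,1]$, and let $F$ be the continuous distribution function of $X+\zeta$. Choose $x$ with $F(x)+F(x-1)=1$. The judge answers $+1$ when the count plus $\zeta$ exceeds $x$. For either value of $c(U)$, this answer is correct with probability $(1+\Delta)/2$, where $\Delta=F(x)-F(x-1)$.

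We claim that $\Delta\ge(1-o(1))\sqrt{2/(\pi l)}$ as $l\to\infty$, uniformly in $q$. By symmetry assume $q\le1/2$. It suffices to treat sequences along which $\sigma^2=(l-1)q(1-q)$ converges in $[0,\infty]$.

- Suppose $\sigma\to\infty$. Since $F(x-1)\le1/2\le F(x)$, the central limit theorem gives $x=\mathbb EX+o(\sigma)$. The quantity $\Delta$ is a convex combination of two binomial probabilities within distance two of $x$. The local limit theorem gives $\Delta\sim1/(\sigma\sqrt{2\pi})$, and $\sigma\le\sqrt l/2$.
- Suppose $\sigma$ has a finite limit. Then $X$ converges to a possibly degenerate Poisson variable, and the limit law of $X+\zeta$ has interval support. If $\Delta\to0$ along a subsequence, the limiting distribution function would equal $1/2$ on an interval of length one. This is impossible, so $\Delta$ stays bounded away from zero.

We can therefore choose $l\sim2/(\pi\delta^2)$ with $\Delta\ge\delta$ for every question. Independent flips reduce the accuracy to exactly $(1+\delta)/2$. The proof of Theorem 2 bounds the success probability by $1/l+l/(2M)=(\pi+o(1))\,C$.

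**The learner.** Ask each of the $2^M$ questions once. The admissible joint laws of the answers form a polytope, and the success probability is bilinear in that law and the decoder. By the minimax theorem, it suffices to bound the Bayes success probability $S=\mathbb E\|\mu\|_\infty$ for each law, where $\mu$ is the posterior.

For each question $c$, with answer $Y_c$,

$$
\delta=\mathbb E[c(U)Y_c]\le\mathbb E|\langle\mu,c\rangle| .
$$

Goldstein (2010) shows that a sum of independent centered variables with total variance one is within Wasserstein distance $\sum_i\mathbb E|X_i|^3$ of a standard Gaussian. For uniformly random $c$, this gives

$$
\mathbb E_c|\langle\mu,c\rangle|\le\sqrt{\tfrac2\pi}\,\|\mu\|_2+\frac{\|\mu\|_3^3}{\|\mu\|_2^2}\le\sqrt{\tfrac2\pi\|\mu\|_\infty}+\|\mu\|_\infty .
$$

By Jensen's inequality, $\delta\le\sqrt{2S/\pi}+S$. Hence $S\ge(\pi/2-o(1))\,\delta^2=(\pi-o(1))\,C$. $\square$

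## Appendix C: Capacities up to One Bit

We prove Proposition 2. Let $W$ have capacity at most $C$, and write $W_u=W(\cdot\mid u)$. Fano's inequality for two equally likely inputs gives

$$
\sum_y\min\{W_u(y),W_v(y)\}\ge2p\qquad\text{for all }u,v.
$$

Let $O_{uv}$ be this pointwise minimum, normalized to a distribution. It is symmetric in $u$ and $v$, and $2p\,O_{uv}\le W_u$.

With probability $2p$, let the judge's state be the multiset $\{U,V\}$, where $V$ is independent and uniform, and answer from $O_{UV}$. Otherwise let the state be $\{U\}$, and answer from

$$
\frac{W_U-2p\,\mathbb E_VO_{UV}}{1-2p}.
$$

This reproduces $W$, and the state does not depend on $W$. With probability $2p(1-1/M)$, the state contains two distinct, equally likely candidates. So every learner errs with probability at least $p(1-1/M)$.

Conversely, use yes/no questions answered incorrectly with probability $p$, which have capacity at most $C$. Take each answer as its own score, so that $m_1=1-2p$ and $m_2=1$. The proof of Theorem 3(1) gives $\mathsf{Succ}_1\ge(1-2p)^2\ge1-4p$.

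For $C\ge\log2$, noiseless yes/no questions are available, and they determine $U$. $\square$
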